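# A Sharp Entropy Power Inequality for Every Log-Concave Noise on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rioul's proof of the entropy power inequality compares two arbitrary independent variables with two Gaussian ones. We show that on the real line any two log-concave variables can replace the Gaussians, and the resulting inequality is still sharp. This yields a Mrs. Gerber's lemma for every real log-concave noise $Y$. Among all independent inputs $X$ of given entropy, $h(X+Y)$ has a minimizer, which is log-concave and unique up to translation. The minimum is strictly convex in the input entropy. It is also the exact minimum per component for vector inputs with finite second moments in i.i.d. noise. Finally, the least possible gain in entropy power is a concave function of the input entropy power, which rises from the entropy power of the noise to its variance.

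## I. Introduction

Let $N(X)=e^{2h(X)/n}/(2\pi e)$ denote the entropy power of a random vector in $\mathbb R^n$. The entropy power inequality (EPI) of Shannon [1] and Stam [2] asserts that
$$N(X+Y)\ge N(X)+N(Y)\tag{1}$$
for independent $X$ and $Y$. Equality requires both to be Gaussian. Thus (1) is never tight once a non-Gaussian noise $Y$ has been fixed. For a real noise, the best lower bound in terms of the input entropy is
$$G(r)=\inf\{h(X+Y):\ h(X)=r\},\tag{2}$$
where $X$ ranges over all real variables that have a density and are independent of $Y$.

Rioul [3] proves (1) by writing $X$ and $Y$ as monotone images of Gaussian variables $X^*,Y^*$. He then rotates $(X^*,Y^*)$ and conditions on the rotated coordinate that is independent of the sum. The proof is exact at the reference pair $(X^*,Y^*)$. This suggests a question: *which other reference pairs admit such an exact proof, and what do they prove?*

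The rotation admits no other pair, since by Bernstein's theorem it preserves independence only for Gaussians. But the argument does not need linearity. It needs a variable $V$, independent of $X^*+Y^*$, such that for fixed $V$ both summands increase with their sum. Every log-concave pair has such a variable.

Some conventions are needed to state the results. Logarithms are natural. A variable has *finite entropy* if it has a density $f$ with $f\log f$ integrable. In that case $h(X+Y)$ is well defined in $(-\infty,+\infty]$ for any independent $Y$, by convexity of $x\log^+x$. A real variable $X$ is *log-concave* if it has a log-concave density. We take that density to be positive on an open interval $\Omega_X$ and zero elsewhere. Sums of independent log-concave variables are log-concave.

If $X$ has density $f_X$ and quantile function $F_X^{-1}$, define its *profile* by
$$\ell_X(u)=-\log f_X\bigl(F_X^{-1}(u)\bigr),\qquad 0<u<1,$$
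so that $h(X)=\int_0^1\ell_X$. By [4, Prop. A.1], the map $X\mapsto e^{-\ell_X}$ is a bijection from log-concave laws, up to translation, onto positive concave functions on $(0,1)$.

**Theorem 1 (Tangent inequality).** *Let $X^*,Y^*$ be independent real log-concave variables. There are functions $a,b:(0,1)\to[0,1]$, depending only on their laws, with $\int_0^1(a+b)=1$, such that for all independent real $X,Y$ with finite entropies,*
$$h(X+Y)\ge h(X^*+Y^*)+\int_0^1 a\,(\ell_X-\ell_{X^*})+\int_0^1 b\,(\ell_Y-\ell_{Y^*}).\tag{3}$$
*Equality holds if and only if, for some $c>0$, $X$ and $Y$ are distributed as translates of $cX^*$ and $cY^*$.*

For Gaussian $X^*,Y^*$ with variances $\lambda$ and $1-\lambda$, the weights are $a\equiv\lambda$ and $b\equiv1-\lambda$, and (3) is Lieb's form [5] of the EPI.

Geometric means of positive concave functions are concave, so the profiles of log-concave laws form a convex set. On that set $h(X)$ is linear, and (3) shows that $h(X+Y)$ is jointly convex. The supporting hyperplanes in (3) remain valid for inputs that are not log-concave, which is what gives access to (2).

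**Theorem 2 (Mrs. Gerber's lemma for log-concave noise).** *Let $Y$ be real and log-concave.*

*(a) For each $r\in\mathbb R$ the infimum in (2) is attained. The minimizer $X_r^*$ is log-concave, and its law is unique up to translation.*

*(b) $G$ is differentiable and strictly convex, with $0<G'<1$.*

*(c) Let $\mathbf Y$ consist of $n$ independent copies of $Y$. Let $\mathbf X\in\mathbb R^n$ be independent of $\mathbf Y$, with finite second moments and finite entropy $nr$. Then*
$$h(\mathbf X+\mathbf Y)\ge n\,G(r),\tag{4}$$
*with equality if and only if the components of $\mathbf X$ are independent and distributed as translates of $X^*_r$.*

To compare (4) with (1), put $t=e^{2r}/(2\pi e)$ and define $\nu$ by $t+\nu(t)=e^{2G(r)}/(2\pi e)$. Then (4) reads
$$N(\mathbf X+\mathbf Y)\ge N(\mathbf X)+\nu\bigl(N(\mathbf X)\bigr),\tag{5}$$
and $\nu$ is the largest function for which this holds, in every dimension.

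**Theorem 3.** *For every real log-concave $Y$, the function $\nu$ is concave and nondecreasing on $(0,\infty)$, and*
$$\lim_{t\to0}\nu(t)=N(Y),\qquad \lim_{t\to\infty}\nu(t)=\operatorname{Var}(Y).$$

In particular, for non-Gaussian log-concave noise, (5) strictly improves (1) at every input entropy. For inputs of large entropy per component, the noise contributes nearly its whole variance, uniformly in the input law and the dimension.

The closest earlier work falls into three groups.

- Wyner and Ziv [6] proved convexity of the minimum output entropy for the binary symmetric channel. For general discrete channels it is the convex envelope that tensorizes, and convexity itself can fail [7], [8]. See [9], [10] for positive and negative results on finite groups. On the line, the Gaussian case of (2) is the EPI, and the scalar bound for exponential noise is a limiting case of an inequality of Bliss [11]. We know of no earlier treatment of general log-concave noise.
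- The EPI has been strengthened when one summand is Gaussian [12], [13]. Its deficit has been studied under spectral gap or log-concavity assumptions on the summands [14]–[16], and recently without moment assumptions [17]. These results do not identify the minimum (2). Costa's theorem [12] says that $N(X+Y)$ is concave in $N(X)$ along *Gaussian* inputs. Theorem 3 gives concavity along *optimal* inputs.
- Rioul considered non-Gaussian reference variables in [18, §VI], keeping the rotation. The entropy of the reference sum is then replaced by a conditional entropy. The resulting bound is not attained at a non-Gaussian reference pair.

This paper keeps the two inequalities used in [3], conditioning and concavity of the logarithm, and replaces the rotation. Noise vectors with dependent components are not treated, and no closed form for $G$ is claimed in general.

## II. From Log-Concave to Not Log-Concave

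The first lemma is the one-dimensional transport step of [3], without smoothness assumptions. Derivatives of monotone maps are taken pointwise, so the maps may have jumps.

**Lemma 1.** *Let $W$ be log-concave.*

*(i) If $\Theta$ is nondecreasing on $\Omega_W$ and $\Theta'>0$ a.e., then $\Theta(W)$ has a density $p$ with $p(\Theta(W))\,\Theta'(W)=f_W(W)$ a.s. Hence, when $\log\Theta'(W)$ is integrable,*
$$h(\Theta(W))=h(W)+\mathbb E\log\Theta'(W).\tag{6}$$

*(ii) If $X$ has a density, then $\Phi=F_X^{-1}\circ F_W$ is such a map, $\Phi(W)$ has the law of $X$, and*
$$\log\Phi'(W)=(\ell_X-\ell_W)\bigl(F_W(W)\bigr)\quad\text{a.s.}\tag{7}$$

*Proof.* If a map $\Theta$ is injective and differentiable at every point of a Borel set $D$, then $\int_{\Theta(D)}p=\int_D (p\circ\Theta)\,|\Theta'|$ for all measurable $p\ge0$ [19, 263D]. In (i), $\Theta$ is strictly increasing. Apply this formula to Borel subsets of $\{0<\Theta'<\infty\}$.

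In (ii), $\Phi(W)$ has the law of $X$ because $F_W(W)$ is uniform, and $\Phi$ is strictly increasing because $F_X$ is continuous. By the same formula, the image of $\{\Phi'=0\}$ is Lebesgue-null. Since $X$ has a density, $\Phi'(W)>0$ a.s. Now (7) follows from (i). ∎

The next lemma replaces the rotation. It is Efron's monotonicity theorem [20], expressed through Rosenblatt's conditional quantile transform [21]. A transport between the level lines of the sum also underlies the variational formula for Fisher information in [14].

**Lemma 2.** *Let $X^*,Y^*$ be independent and log-concave, and let $S^*=X^*+Y^*$. There is a uniform variable $V$ on $(0,1)$, independent of $S^*$, such that*
$$X^*=\xi(S^*,V),\qquad Y^*=\eta(S^*,V),$$
*where $\xi(\cdot,v):\Omega_{S^*}\to\Omega_{X^*}$ and $\eta(\cdot,v):\Omega_{S^*}\to\Omega_{Y^*}$ are nondecreasing and $\xi(s,v)+\eta(s,v)=s$.*

*Proof.* Let $f,k,g$ be the densities of $X^*,Y^*,S^*$. Given $S^*=s$, the variable $X^*$ has density $p_s(x)=f(x)k(s-x)/g(s)$, which is positive exactly on an open interval. Let $P_s$ be its distribution function, and set
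$$V=P_{S^*}(X^*),\qquad \xi(s,v)=P_s^{-1}(v),\qquad\eta(s,v)=s-\xi(s,v).$$
Given $S^*$, the variable $V$ is uniform. It is therefore independent of $S^*$.

Let $s<s'$ and $x<x'$. Log-concavity of $k$ gives
$$p_s(x)\,p_{s'}(x')\ge p_s(x')\,p_{s'}(x).$$
Integrating over $x\le z<x'$ yields $P_s(z)\ge P_{s'}(z)$, so $\xi$ is nondecreasing in $s$. Since $\eta(s,v)$ is the $(1-v)$-quantile of $Y^*$ given $S^*=s$, log-concavity of $f$ gives the same conclusion for $\eta$. ∎

Both $\xi$ and $\eta$ are thus 1-Lipschitz in $s$, and the random slope
$$\alpha=\frac{\partial\xi}{\partial s}(S^*,V)\in[0,1]$$
exists almost surely. The weights in Theorem 1 are defined by
$$a\bigl(F_{X^*}(X^*)\bigr)=\mathbb E[\alpha\mid X^*],\qquad b\bigl(F_{Y^*}(Y^*)\bigr)=\mathbb E[1-\alpha\mid Y^*].\tag{8}$$
They take values in $[0,1]$ and satisfy $\int_0^1(a+b)=1$. In the Gaussian case $\alpha$ is constant, and $V$ is a monotone function of Rioul's second rotated coordinate.

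## III. Proof of the Tangent Inequality

By Lemma 1 we may take $X=\Phi(X^*)$ and $Y=\Psi(Y^*)$ with increasing $\Phi,\Psi$. By (7), both $\log\Phi'(X^*)$ and $\log\Psi'(Y^*)$ are integrable. Put
$$\Theta_v(s)=\Phi\bigl(\xi(s,v)\bigr)+\Psi\bigl(\eta(s,v)\bigr).$$
Then $X+Y=\Theta_V(S^*)$, and each $\Theta_v$ is nondecreasing by Lemma 2.

Almost surely, $\Phi$ is differentiable at $X^*$, $\Psi$ is differentiable at $Y^*$, and $\xi(\cdot,V)$ is differentiable at $S^*$. The chain rule gives
$$\Theta_V'(S^*)=\alpha\,\Phi'(X^*)+(1-\alpha)\,\Psi'(Y^*)>0 .$$
The logarithm of this quantity lies between $\log\Phi'(X^*)$ and $\log\Psi'(Y^*)$, so it is integrable. Since $S^*$ and $V$ are independent, (6) applies to $\Theta_v(S^*)$ for almost every $v$. Therefore
$$h(X+Y)\ge h\bigl(\Theta_V(S^*)\mid V\bigr)=h(S^*)+\mathbb E\log\Theta_V'(S^*).\tag{9}$$
By concavity of the logarithm,
$$\mathbb E\log\Theta_V'(S^*)\ge\mathbb E\bigl[\alpha\log\Phi'(X^*)\bigr]+\mathbb E\bigl[(1-\alpha)\log\Psi'(Y^*)\bigr].$$
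Condition the first term on $X^*$ and the second on $Y^*$. By (7) and (8), they become the two integrals in (3). This proves the inequality.

## IV. The Case of Equality

Suppose that equality holds in (3). Then it holds in (9), so $\Theta_V(S^*)$ is independent of $V$. For almost every $v$, the nondecreasing map $\Theta_v$ therefore carries the law of $S^*$ to that of $X+Y$. Such a map coincides a.e. with $R=F_{X+Y}^{-1}\circ F_{S^*}$. Hence
$$\Phi(x)+\Psi(y)=R(x+y)\quad\text{for a.e. }(x,y)\in\Omega_{X^*}\times\Omega_{Y^*}.$$

All three functions are locally bounded. Apply $\partial_x-\partial_y$ in the sense of distributions. The right side vanishes, so the distributional derivatives of $\Phi$ and $\Psi$ are one and the same constant $c$. Thus $\Phi$ and $\Psi$ are affine with common slope $c>0$.

Conversely, for such maps both sides of (3) equal $h(S^*)+\log c$. Theorem 1 is proved. ∎

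*Remark.* Log-concavity of the reference pair cannot simply be dropped. Let $B$ be a fair bit and $Z,Z'$ be standard Gaussians, all independent. Suppose that (3) held, with some weights, for every reference pair $(e^\theta Z,\,B+\delta Z')$. Applied to dilations of the first variable, it would make
$$\theta\mapsto h(e^\theta Z+B+\delta Z')-h(e^\theta Z)$$
convex. As $\delta\to0$ this function tends to $I(B;B+e^\theta Z)$. That limit is bounded and nonconstant on $\mathbb R$, so it is not convex.

## V. The Optimal Input for a Given Noise

We now prove Theorem 2, taking $Y^*=Y$. If the weight $a$ is constant, the right side of (3) depends on $X$ only through $h(X)$. The task is to find, for each $r$, a log-concave $X^*$ of entropy $r$ with constant weight.

The following lemma, proved in Appendix B, identifies $a$ as a gradient. Write $g=e^{-\psi}$ for the density of $S^*$, and $\psi'$ for the right derivative of the convex function $\psi$ on $\Omega_{S^*}$.

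**Lemma 3.** *In the setting of Lemma 2, let $\zeta:\mathbb R\to\mathbb R$ be Lipschitz.*

*(i) The variable $\psi'(S^*)\zeta(X^*)$ is integrable, and $\mathbb E[\psi'(S^*)\zeta(X^*)]=\mathbb E[\alpha\,\zeta'(X^*)]$.*

*(ii) Let $\Phi_\varepsilon$ be Lipschitz maps on $\Omega_{X^*}$ with $\Phi_\varepsilon'=1+\varepsilon\zeta'+O(\varepsilon^2)$ in $L^\infty$. Then, as $\varepsilon\downarrow0$,*
$$h\bigl(\Phi_\varepsilon(X^*)+Y^*\bigr)\le h(S^*)+\varepsilon\,\mathbb E[\alpha\,\zeta'(X^*)]+o(\varepsilon).$$

### A. A reference variable with constant weight

Fix $r$. By the Proposition in Appendix A, some $X^*$ minimizes $h(X+Y)$ among *log-concave* $X$ with $h(X)=r$. Let $f$ and $F$ be its density and distribution function. Let $a$ be the weight of the pair $(X^*,Y)$, and put
$$\lambda=\int_0^1a,\qquad q=f\circ F^{-1},\qquad m(x)=\mathbb E\,\psi'(x+Y).$$
The function $m$ is nondecreasing on $\Omega_{X^*}$, because $\psi$ is convex.

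Lemma 3(i) says that $mf$ is integrable and that $\int (a\circ F)f\,\zeta'=\int mf\,\zeta$ for all Lipschitz $\zeta$. Here both integrands are zero outside $\Omega_{X^*}$. Take $\zeta(x)=\int_{-\infty}^x\zeta'$ with $\zeta'$ bounded and compactly supported. Fubini's theorem gives
$$a(F(x))\,f(x)=\int_x^\infty mf\quad\text{for a.e. }x\in\mathbb R.\tag{10}$$
Equivalently, $a(u)q(u)=\int_u^1m\circ F^{-1}$ for a.e. $u$. After changing $a$ on a null set, *the product $aq$ is therefore concave*.

This supplies a perturbation that stays within the log-concave class. For $0<\varepsilon<1$ let
$$q_\varepsilon=\frac{(1-\varepsilon\lambda)\,q+\varepsilon\,aq}{c_\varepsilon},\qquad \log c_\varepsilon=\int_0^1\log\bigl(1+\varepsilon(a-\lambda)\bigr)=O(\varepsilon^2).$$
The function $q_\varepsilon$ is positive and concave, and $-\int_0^1\log q_\varepsilon=r$. It thus defines a log-concave law of entropy $r$. This is the law of $\Phi_\varepsilon(X^*)$, where
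$$\Phi_\varepsilon'=\frac{q}{q_\varepsilon}\circ F=1-\varepsilon\,(a\circ F-\lambda)+O(\varepsilon^2).$$
By minimality of $X^*$, Lemma 3(ii) and (8),
$$0\le-\varepsilon\int_0^1a\,(a-\lambda)+o(\varepsilon)=-\varepsilon\int_0^1(a-\lambda)^2+o(\varepsilon).$$
Hence $a\equiv\lambda$.

### B. One dimension

Theorem 1 now gives, for *every* $X$ of finite entropy independent of $Y$,
$$h(X+Y)\ge h(X^*+Y)+\lambda\bigl(h(X)-r\bigr).\tag{11}$$
Equality holds only for translates of $X^*$. Indeed, $Y$ is distributed as a translate of $cY$, $c>0$, only when $c=1$. Taking $h(X)=r$ proves (a), with $G(r)=h(X^*+Y)$.

Applying (11) to $X^*_{r'}$ gives
$$G(r')>G(r)+\lambda(r'-r)\qquad(r'\neq r).$$
Since $r$ is arbitrary, $G$ is strictly convex. Lemma 3(ii) with $\Phi_\varepsilon(x)=e^{\pm\varepsilon}x$ gives $G(r\pm\varepsilon)\le G(r)\pm\lambda\varepsilon+o(\varepsilon)$. Thus $G'(r)=\lambda\in[0,1]$. As $G'$ is strictly increasing on $\mathbb R$, it takes neither of the values $0$ and $1$. This proves (b).

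### C. Several dimensions

Write $S_i=X_i+Y_i$ and $X^{i-1}=(X_1,\dots,X_{i-1})$, and similarly for the other vectors. The assumptions on $\mathbf X$ make all conditional entropies below finite. We have
$$h(S_i\mid S^{i-1})\ge h(S_i\mid X^{i-1},Y^{i-1})=h(X_i+Y_i\mid X^{i-1}).\tag{12}$$
Applying (11) to each conditional law of $X_i$ gives
$$h(X_i+Y_i\mid X^{i-1})\ge G(r)+\lambda\bigl(h(X_i\mid X^{i-1})-r\bigr).\tag{13}$$
Summing over $i$ proves (4). Independent translates of $X^*_r$ achieve equality.

Conversely, suppose that equality holds in (4). By equality in (13), given $X^{i-1}=x$, the variable $X_i$ is distributed as $X_r^*+\mu_i(x)$ for some shift $\mu_i(x)$. By equality in (12), $S_i$ is conditionally independent of $(X^{i-1},Y^{i-1})$ given $S^{i-1}$. Taking conditional means, we find a function $M_i$ with
$$\mu_i(X^{i-1})=M_i(X^{i-1}+Y^{i-1})\quad\text{a.s.}$$

Assume by induction that $X_1,\dots,X_{i-1}$ are independent translates of $X^*_r$. Then $X^{i-1}$ and $Y^{i-1}$ have densities that are positive exactly on open boxes $D$ and $D'$. For almost every $x\in D$, we have $M_i=\mu_i(x)$ a.e. on $x+D'$. The boxes $x+D'$ and $x'+D'$ overlap when $x-x'$ is small. As $D$ is connected, $\mu_i$ is a.e. constant. So $X_i$ is a translate of $X_r^*$ independent of $X^{i-1}$, which completes the induction and the proof of Theorem 2. ∎

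## VI. Concavity of the Minimum Entropy Power

We prove Theorem 3. Let $\mathcal N(t)=t+\nu(t)$, and let $Z$ be a standard Gaussian independent of all other variables.

### A. The second variation

Assume first that $Y=Y_0+\sqrt\delta Z$, with $Y_0$ log-concave and $\delta>0$. Fix $r$, and let $X^*=X^*_r$ and $\lambda=G'(r)$.

The density $g=e^{-\psi}$ is now smooth and positive. Moreover $0\le\psi''\le1/\delta$, since $s^2/(2\delta)-\psi(s)$ is the logarithm of a Laplace transform and hence convex. By (10), $\lambda f'=-mf$ on $\mathbb R$, with $m$ of class $C^1$. Hence $f=e^{-\varphi}$ is positive everywhere, and
$$\lambda\varphi(x)=\mathbb E\,\psi(x+Y)+\text{const},\qquad\lambda\varphi''(x)=\mathbb E\,\psi''(x+Y).\tag{14}$$
Thus $\varphi''$ and $\psi''$ are bounded and continuous, while $f$ and $g$ decay exponentially. This justifies the integrations by parts below.

For a function $\chi$ with $\mathbb E\chi(X^*)=0$ and $\mathbb E\chi(X^*)^2<\infty$, put $\bar\chi(s)=\mathbb E[\chi(X^*)\mid S^*=s]$ and
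$$Q(\chi)=\lambda\,\mathbb E\chi^2-\mathbb E\bar\chi^2 .$$
Inside expectations, $\chi$ and $\varphi$ are evaluated at $X^*$, while $\bar\chi$ and $\psi$ are evaluated at $S^*$.

Suppose that $\chi$ is bounded. The input density $f(1+\varepsilon\chi)$ produces the output density $g(1+\varepsilon\bar\chi)$. Their entropies are, respectively,
$$r_\varepsilon=r+\varepsilon\,\mathbb E[\chi\varphi]-\tfrac{\varepsilon^2}{2}\,\mathbb E\chi^2+O(\varepsilon^3)$$
and
$$G(r)+\varepsilon\,\mathbb E[\bar\chi\psi]-\tfrac{\varepsilon^2}{2}\,\mathbb E\bar\chi^2+O(\varepsilon^3).$$
By (14), $\mathbb E[\bar\chi\psi]=\lambda\,\mathbb E[\chi\varphi]$. Convexity of $G$ and its definition then give
$$0\le G(r_\varepsilon)-G(r)-\lambda(r_\varepsilon-r)\le\tfrac{\varepsilon^2}{2}\,Q(\chi)+O(\varepsilon^3).$$
It follows that
$$Q(\chi)\ge0\tag{15}$$
and, when $\mathbb E[\chi\varphi]\ne0$, that
$$\limsup_{\rho\to0}\frac{G(r+\rho)-G(r)-\lambda\rho}{\rho^2/2}\le\frac{Q(\chi)}{(\mathbb E[\chi\varphi])^2}.\tag{16}$$
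By approximation in $L^2$, both statements hold without boundedness of $\chi$.

### B. The direction of the heat flow

Guided by Costa's theorem [12], we choose
$$\chi=f''/f=\varphi'^2-\varphi'',\qquad\text{so that}\qquad\bar\chi=g''/g=\psi'^2-\psi''.$$
Let $j=\mathbb E\varphi''=\mathbb E\varphi'^2>0$. Integration by parts gives $\mathbb E[\chi\varphi]=j$ and $\mathbb E[\chi\varphi'^2]=2\,\mathbb E[\varphi'^2\varphi'']$. The latter identity, and its analogue for $g$, yield
$$\mathbb E\chi^2=\mathbb E[\chi\varphi'']+2\,\mathbb E\varphi''^2,\qquad\mathbb E\bar\chi^2=\mathbb E[\bar\chi\psi'']+2\,\mathbb E\psi''^2 .$$
By (14), $\mathbb E[\bar\chi\psi'']=\lambda\,\mathbb E[\chi\varphi'']$ and $\mathbb E\psi''=\lambda j$. Therefore
$$\tfrac12Q(\chi)=\lambda\,\mathbb E\varphi''^2-\mathbb E\psi''^2=\lambda(1-\lambda)j^2+\lambda\operatorname{Var}(\varphi'')-\operatorname{Var}(\psi'').$$

To compare the two variances, put $\chi_1=\varphi''-j$. By (14), the Cauchy–Schwarz inequality and (15),
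$$\lambda\operatorname{Var}(\varphi'')=\mathbb E\bigl[\bar\chi_1\,(\psi''-\lambda j)\bigr]\le\sqrt{\lambda\operatorname{Var}(\varphi'')}\,\sqrt{\operatorname{Var}(\psi'')}.$$
Hence $\lambda\operatorname{Var}(\varphi'')\le\operatorname{Var}(\psi'')$, and so $Q(\chi)\le2\lambda(1-\lambda)j^2$. Now (16) becomes
$$G(r+\rho)\le G(r)+\lambda\rho+\lambda(1-\lambda)\rho^2+o(\rho^2).$$
Substituting $\rho=\frac12\log(1+\tau)$ and exponentiating, we obtain
$$\mathcal N\bigl(t(1+\tau)\bigr)\le\mathcal N(t)\,(1+\lambda\tau)+o(\tau^2)\qquad(\tau\to0).\tag{17}$$

This holds at every $t>0$, with $\lambda$ depending on $t$. If the continuous function $\mathcal N$ were not concave, then for small $\varepsilon>0$ the function $\mathcal N(t)-\varepsilon t^2$, minus a suitable affine function, would have an interior local minimum. That contradicts (17). So $\mathcal N$ is concave.

For a general log-concave $Y$, let $G_\delta$ be the function (2) for the noise $Y+\sqrt\delta Z$. Then
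$$G(r)\le G_\delta(r)\le h\bigl(X_r^*+Y+\sqrt\delta Z\bigr),$$
and the right side tends to $G(r)$ as $\delta\to0$, by Appendix A. Thus $\mathcal N$ is a pointwise limit of concave functions, and $\nu$ is concave.

### C. The two limits

Adding an independent variable does not decrease entropy, so $\nu\ge0$. A nonnegative concave function on $(0,\infty)$ is nondecreasing. Comparison with a Gaussian input gives
$$N(Y)\le\mathcal N(t)\le N(\sqrt tZ+Y)\le t+\operatorname{Var}(Y).$$
Since $N(\sqrt tZ+Y)\to N(Y)$ as $t\to0$, the first limit follows. We also get $\nu\le\operatorname{Var}(Y)$.

For the second limit, take $Y$ and $X^*_r$ centered. Put $\sigma^2=\operatorname{Var}(Y)$, $\varepsilon=t^{-1/2}$, $W_\varepsilon=\varepsilon X_r^*$ and $S=W_\varepsilon+\varepsilon Y$. Then $N(W_\varepsilon)=1$ and
$$\nu(t)=t\bigl(e^{2I(Y;S)}-1\bigr)\ge2\varepsilon^{-2}I(Y;S).$$
Let $\zeta$ be smooth and compactly supported, and let $Y'$ be a copy of $Y$ independent of $S$. The Donsker–Varadhan inequality and Taylor's formula give
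$$\begin{aligned}I(Y;S)&\ge\mathbb E[\varepsilon Y\zeta(S)]-\log\mathbb E\,e^{\varepsilon Y'\zeta(S)}\\&=\tfrac12\varepsilon^2\sigma^2\,\mathbb E\bigl[2\zeta'(W_\varepsilon)-\zeta(W_\varepsilon)^2\bigr]+O(\varepsilon^3).\end{aligned}$$
The constant in the error term depends only on $\zeta$ and on $Y$, which has exponential tails.

By Appendix A, along some sequence $\varepsilon\to0$ the variables $W_\varepsilon$ converge in law to a log-concave $W$ with $N(W)=1$. Hence
$$\lim_{t\to\infty}\nu(t)\ge\sigma^2\sup_\zeta\mathbb E\bigl[2\zeta'(W)-\zeta(W)^2\bigr]=\sigma^2J(W),$$
where $J(W)\in(0,\infty]$ is the Fisher information. Stam's inequality $N(W)J(W)\ge1$ [2] shows that the right side is at least $\sigma^2$. Theorem 3 is proved. ∎

## VII. Two Examples

*Uniform reference pair.* Let $X^*,Y^*$ be uniform on $(0,1)$. Then $\alpha=X^*/S^*$ when $S^*<1$, and $\alpha=(1-X^*)/(2-S^*)$ when $S^*>1$. By (8), both weights equal the binary entropy function $H(u)=-u\log u-(1-u)\log(1-u)$. Since $h(S^*)=\frac12$, all independent real $X,Y$ with finite entropies satisfy
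$$h(X+Y)\ge\frac12+\int_0^1H(u)\bigl(\ell_X(u)+\ell_Y(u)\bigr)\,du .$$
Equality holds exactly for uniform laws on two intervals of the same length.

*Exponential noise.* For $\kappa>0$, let $A$ and $E$ be independent unit-scale gamma variables with shapes $\kappa$ and $1$. The ratio $B=A/(A+E)$ is independent of $A+E$, and $B^\kappa$ is uniform. Thus
$$X^*=-\kappa\log(A+E),\qquad Y=-\kappa\log B$$
are independent and log-concave, and $Y$ is standard exponential. Their sum $S^*=-\kappa\log A$ is independent of $E$.

In Lemma 2 we have $V=e^{-E}$ and $\xi(s,v)=-\kappa\log(e^{-s/\kappa}-\log v)$. Hence $\alpha=B$, which is independent of $X^*$, and $a\equiv\kappa/(\kappa+1)$. By Theorem 1, $X^*$ is the optimal input for its entropy.

The logarithm of a gamma variable of shape $\kappa$ has entropy $L(\kappa)=\log\Gamma(\kappa)-\kappa\,\Gamma'(\kappa)/\Gamma(\kappa)+\kappa$. Therefore
$$G\bigl(L(\kappa+1)+\log\kappa\bigr)=L(\kappa)+\log\kappa,$$
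and the argument of $G$ covers $\mathbb R$ as $\kappa$ ranges over $(0,\infty)$. This scalar formula is the entropic endpoint of Bliss's inequality [11], which after a change of variable gives the $L^p\to L^q$ norm of convolution with an exponential density.

Here $\nu$ rises from $N(Y)=e/(2\pi)\approx0.43$ to $1$. At $\kappa=1$, the input entropy power is about $0.59$ and $\nu$ is already about $0.78$.

## Appendix A

We use two standard facts.

- There are universal constants $C,c>0$ such that every log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $Ce^{-c|x|}$ [22].
- If log-concave densities converge weakly to a law with a density, that law is log-concave and the densities converge almost everywhere [23, Prop. 2].

**Proposition.** *Let $X_1,X_2,\dots$ be centered log-concave variables with bounded entropies. Along a subsequence, their densities converge a.e. to that of a log-concave $X$, and $h(X_j)\to h(X)$. Along the same subsequence, $h(X_j+Y)\to h(X+Y)$ for every independent log-concave $Y$.*

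*Proof.* The first fact and the Gaussian upper bound on entropy give
$$\tfrac12\log\operatorname{Var}(X_j)-\log C\le h(X_j)\le\tfrac12\log\bigl(2\pi e\operatorname{Var}(X_j)\bigr).$$
So the variances stay in a compact subset of $(0,\infty)$, and the densities share an exponentially decaying bound. A subsequence therefore converges weakly to a law with a bounded density, and the second fact applies. The densities of $X_j+Y$ then converge pointwise. They also share an exponential bound, by the first fact. Both entropy limits follow by dominated convergence. ∎

In particular, $h(W+\sqrt\delta Z)\to h(W)$ as $\delta\to0$ for log-concave $W$, since $W$ is the only possible limit in law.

## Appendix B: Proof of Lemma 3

*(i)* The density $g$ is the convolution of a bounded function with an integrable function of bounded variation. It is therefore Lipschitz on $\mathbb R$, and it vanishes at any finite endpoint of $\Omega_{S^*}$. It is also unimodal with exponential tails, so $\int|g'(s)|(1+|s|)\,ds<\infty$. Integration by parts gives
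$$\mathbb E[\psi'(S^*)\,\omega(S^*)]=\mathbb E\,\omega'(S^*)\tag{18}$$
for every Lipschitz function $\omega$ on $\Omega_{S^*}$.

Fix $s_0\in\Omega_{S^*}$. We have $|X^*|\le|\xi(s_0,V)|+|S^*-s_0|$. The variable $\xi(s_0,V)$ is independent of $S^*$, and it is integrable because its density $p_{s_0}$ is log-concave. Consequently
$$\mathbb E\bigl[|\psi'(S^*)|\,(1+|X^*|+|Y^*|)\bigr]<\infty.\tag{19}$$
Apply (18) to $\omega=\zeta(\xi(\cdot,v))$ and average over $v$. The chain rule applies almost surely, because $X^*$ has a density. This proves (i).

*(ii)* Translations change neither the entropies nor $\alpha$. We may thus assume that $0\in\Omega_{X^*}\cap\Omega_{Y^*}$ and $\Phi_\varepsilon(0)=\zeta(0)=0$. Fix $K>\|\zeta'\|_\infty$ and put
$$S_\varepsilon=(1-K\varepsilon)\bigl(\Phi_\varepsilon(X^*)+Y^*\bigr).$$
For small $\varepsilon>0$, we have $S_\varepsilon=\tau_1X^*+\tau_2Y^*$ with random $\tau_1,\tau_2\in[0,1]$. So $S_\varepsilon$ lies in the convex hull of $0,X^*,Y^*,S^*$, which is contained in $\Omega_{S^*}$. As $\psi'$ is monotone,
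$$|\psi'(S_\varepsilon)|\le M:=|\psi'(0)|+|\psi'(X^*)|+|\psi'(Y^*)|+|\psi'(S^*)|.$$
Moreover, $(S_\varepsilon-S^*)/\varepsilon$ tends to $\zeta(X^*)-KS^*$ and is bounded in absolute value by a constant multiple of $|X^*|+|Y^*|$.

We claim that $M(|X^*|+|Y^*|)$ is integrable. For each $x\in\Omega_{X^*}$, the inequality $|\psi'(x)|\le|\psi'(x+Y^*)|$ holds on at least one of the events $\{Y^*\ge0\}$ and $\{Y^*\le0\}$. Both events have positive probability. Hence $|\psi'(x)|\le C'\,\mathbb E|\psi'(x+Y^*)|$, with $C'$ independent of $x$. By (19), $|\psi'(X^*)|(1+|X^*|)$ is integrable, and by independence so is $|\psi'(X^*)||Y^*|$. The term $\psi'(Y^*)$ is handled symmetrically. Together with (19), this proves the claim.

Nonnegativity of relative entropy and convexity of $\psi$ give
$$h(S_\varepsilon)\le\mathbb E\,\psi(S_\varepsilon)\le h(S^*)+\mathbb E\bigl[\psi'(S_\varepsilon)(S_\varepsilon-S^*)\bigr].$$
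Almost surely $\psi'$ is continuous at $S^*$. By dominated convergence, part (i), and (18) with $\omega(s)=s$, the last expectation equals
$$\varepsilon\bigl(\mathbb E[\alpha\,\zeta'(X^*)]-K\bigr)+o(\varepsilon).$$
Finally, $h(\Phi_\varepsilon(X^*)+Y^*)=h(S_\varepsilon)-\log(1-K\varepsilon)$, which cancels the term $-K\varepsilon$. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 623–656, 1948.

[2] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, pp. 101–112, 1959.

[3] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1606.05969.

[4] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, pp. 35–48, 1996.

[5] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.*, vol. 62, pp. 35–41, 1978.

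[6] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, pp. 769–772, 1973.

[7] H. S. Witsenhausen, "Entropy inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 20, pp. 610–616, 1974.

[8] R. Ahlswede and J. Körner, "On the connection between the entropies of input and output distributions of discrete memoryless channels," in *Proc. 5th Conf. Probability Theory*, Braşov, 1974.

[9] V. Jog and V. Anantharam, "The entropy power inequality and Mrs. Gerber's lemma for abelian groups of order $2^n$," arXiv:1207.6355.

[10] "A disproof of the Jog–Anantharam conjecture on Mrs. Gerber's lemma," arXiv:2612.21934.

[11] G. A. Bliss, "An integral inequality," *J. London Math. Soc.*, vol. 5, pp. 40–46, 1930.

[12] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, pp. 751–760, 1985.

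[13] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033.

[14] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Math. J.*, vol. 119, pp. 41–63, 2003.

[15] G. Toscani, "A strengthened entropy power inequality for log-concave densities," arXiv:1408.4049.

[16] T. A. Courtade, M. Fathi, and A. Pananjady, "Quantitative stability of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[17] N. El Fartass, L. Gavalakis, and I. Kontoyiannis, "$L^1$ stability of the entropy power inequality in $\mathbb R^d$ without moment assumptions," arXiv:2611.27790.

[18] O. Rioul, "Optimal transportation to the entropy-power inequality," arXiv:1701.08534.

[19] D. H. Fremlin, *Measure Theory*, vol. 2. Torres Fremlin, 2001.

[20] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, pp. 272–279, 1965.

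[21] M. Rosenblatt, "Remarks on a multivariate transformation," *Ann. Math. Statist.*, vol. 23, pp. 470–472, 1952.

[22] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, vol. 44, pp. 2756–2779, 2016.

[23] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Statist.*, vol. 4, pp. 254–270, 2010.
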